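# Crowdsourcing with a Hard Cost Guarantee: The Optimal Budget, and Why Three Worker Classes Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what it costs to label $N$ binary items on a multi-class crowdsourcing platform when each item may be wrong with probability at most $\alpha$, and the total payment may never exceed a budget fixed in advance. The confusion matrices are unknown, apart from lower bounds on their diagonal entries. For symmetric bounds, we prove that the least budget is $(1+o(1))\log(1/\alpha)/E_N$ as $\alpha\downarrow0$, uniformly in $N$, where
$$E_N=\max_{0\le u\le1}\min\{\psi(u/N),\hat\psi(u)\}.$$
Here $\psi$ is the upper envelope of the classes' Chernoff functions per unit price, and $\hat\psi$ is its concave hull. A single optimal worker class need not exist. Three classes, used in succession, always suffice and are sometimes necessary. For asymmetric bounds, we find the optimal exponent for all large $N$, and within a factor $1+1/N$ for every $N$. In that case no fixed number of classes suffices.

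## I. Introduction

Crowdsourcing platforms let a requester label a dataset by buying several noisy predictions for each item. Workers are typically grouped into classes that differ in price and accuracy. Didwania, Nair and Hemachandra [1] model each class by a confusion matrix, following [2]. They identify a cost-optimal class, and then run a sequential test on each item using that class.

The cost of such a scheme is random and unbounded, whereas a requester usually has a fixed sum to spend. This raises two issues.

Firstly, the obvious way to respect a budget is expensive. Buying a fixed number of predictions per item, as the MLE heuristic of [1] does, is governed by the Chernoff information. Sequential tests are governed by the much larger KL divergence. If the items share one budget, the money saved on easy items can be spent on contested ones. How much of the gap does this recover?

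Secondly, a shared budget couples the items, and the value of a prediction depends on how much money is left. Is there still an optimal worker class?

In this paper, we answer both questions. Our contributions are the following.

**1.** For symmetric classes, we determine the optimal error exponent for every number of items and every list of prices and accuracies. This gives the least budget to first order, uniformly in the number of items (see Section III).

**2.** We characterize when one class is optimal. We show that three classes always suffice, and that two may not (see Section III).

**3.** For a single symmetric class, we solve the problem at every finite budget, with a rule that needs no knowledge of the accuracy (see Section IV).

**4.** For asymmetric classes, we give bounds on the exponent that differ by a factor of at most $1+1/N$ and coincide for large $N$. Arbitrarily many classes can be necessary (see Appendix A).

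**Related Literature**

The closest work on priced sources concerns one item. Li et al. [3] minimize expected cost with known accuracies, and show that two sources suffice asymptotically. Dean et al. [4] optimize non-adaptive query plans. For one binary item and a fixed number of observations, Hayashi [5] and Nitinawarat, Atia and Veeravalli [6] show that a single source is optimal and adaptivity does not improve the exponent. For more than two hypotheses, [6] gives bounds that do not match in general. Our problem has $2^N$ hypotheses.

With two items and one symmetric class, our exponent equals Berlekamp's zero-rate feedback exponent [7]. Zhu et al. [8] study the OR of $N$ noisy bits with a fixed number of queries. They bound its error by comparing the all-zero vector with the unit vectors. We use the same hypotheses in our main lower bound, and obtain the exact exponent from them. Lalitha and Javidi [9] bridge the fixed-length and sequential exponents differently, by letting a single test overrun with exponentially small probability.

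In crowdsourcing, relabelling the most uncertain item is an established idea [10], as is voting until a margin is reached [11]. Chen, Lin and Zhou [12] pose fixed-budget allocation as a Bayesian dynamic program, and Khetan and Oh [13] obtain order-optimal budgets for items of varying difficulty. To our knowledge, the optimal exponent for several items sharing a budget over priced classes has not been determined before.

*Remark 1.* Some knowledge of the workers is unavoidable here. If accuracies can be arbitrarily close to $1/2$, no finite budget guarantees an error below $1/2$. We therefore assume known lower bounds on the accuracies. No labelled items are used, and the actual accuracies may vary across workers, items and time.

## II. Model and Preliminaries

We write $[n]=\{1,\dots,n\}$ and $x^\pm=\max(\pm x,0)$. The indicator function is $\mathbf I(\cdot)$, and $d(\cdot,\cdot)$ is the binary relative entropy. Constants in $O(\cdot)$ may depend on $N$ and on the classes, but not on the budget, the labels or the crowd.

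### A. Problem formulation

There are $N\ge2$ items with unknown labels $\ell\in\{0,1\}^N$, and $M\ge1$ worker classes. Class $k$ has price $p_k>0$ and known accuracy bounds $c_k(0),c_k(1)\in(1/2,1)$. The extreme prices are denoted $p_{\min}$ and $p_{\max}$.

A crowd is *admissible* if, given the past, each class-$k$ prediction on an item with label $i$ is correct with probability at least $c_k(i)$. The *nominal* crowd has equality throughout. It is the confusion matrix model of [1].

An algorithm with budget $B$ chooses items and classes adaptively, spends at most $B$ on every sample path, and outputs $\hat\ell$. Define
$$\mathrm{err}(N,B)=\inf_{\text{algorithms}}\ \sup_{\text{crowd},\,\ell,\,j}P(\hat\ell_j\ne\ell_j),\qquad B^*(N,\alpha)=\inf\{B:\mathrm{err}(N,B)\le\alpha\}.$$
Our lower bounds use only the nominal crowd, so they also apply to algorithms that know the confusion matrices. For fixed $N$, the exponents below are unchanged if the labels are drawn from a prior of full support, or if all $N$ labels must be correct simultaneously.

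### B. Lower bounds

Let $P_k$ and $Q_k$ be the nominal laws of a class-$k$ prediction under labels $0$ and $1$. Put $\lambda_k(z)=\log(Q_k(z)/P_k(z))$ and $\Lambda=\max_{k,z}|\lambda_k(z)|$. The *score* $S_j$ is the sum of $\lambda_k(z)$ over the predictions collected so far on item $j$. We call $|S_j|$ its *lead*. For $u\in[0,1]$, define
$$\psi_k(u)=-\frac1{p_k}\log\sum_{z\in\{0,1\}}P_k(z)^{1-u}Q_k(z)^u,\qquad \psi(u)=\max_k\psi_k(u).$$
Let $k(u)$ be the smallest maximizing index.

Each $\psi_k$ is analytic, strictly concave, and zero at $0$ and $1$. The envelope $\psi$ need not be concave, and we write $\hat\psi$ for its least concave majorant. Every point of the graph of $\hat\psi$ is a convex combination of two points of the graph of $\psi$.

A class-$k$ prediction $z$ on an item with label $i$ satisfies
$$\mathbb E\big[e^{(u-i)\lambda_k(z)}\mid\text{past}\big]\le e^{-p_k\psi_k(u)}.\tag{1}$$
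Indeed, equality holds for the nominal crowd, and the integrand is largest when $z$ is wrong.

Finally, let $F_N=\min\{\psi(u):1/N\le u\le1-1/N\}$. The following bounds are proved in Appendix B.

**Lemma II.1.** For all $N\ge2$ and $B\ge0$, $\ \mathrm{err}(N,B)\ge\frac1{2e}\exp(-BF_N)$.

**Lemma II.2.** Let $b\in[0,1]$ and $s,m\ge0$. Suppose that $\psi\le s$ on $[0,b/N]$, and that $\psi(u)\le s-m(u-b)$ on $[0,1]$. Then
$$\mathrm{err}(N,B)\ge\exp\big(-sB-O(\sqrt B)\big).$$

## III. Symmetric Confusion Matrices

In this section $c_k(0)=c_k(1)=c_k$. Then $\psi_k$, $\psi$ and $\hat\psi$ are symmetric about $1/2$ and strictly increasing on $[0,1/2]$. Our algorithm, Sym-Pool, always queries an item of least lead, and changes class at most twice.

### A. Choosing the classes

On $[1/2,1]$, the function $\psi(u/N)-\hat\psi(u)$ is continuous and strictly increasing. It is nonpositive at $N/(N+1)$, by symmetry, and positive at $1$. Hence there is a unique $b\in[N/(N+1),1)$ with $\psi(b/N)=\hat\psi(b)$. This common value is
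$$E_N:=\max_{0\le u\le1}\min\{\psi(u/N),\hat\psi(u)\}.\tag{2}$$

Let $T(u)=E_N-m(u-b)$ be a supporting line of $\hat\psi$ at $b$. Then $m>0$, and $T$ touches $\psi$ at points $u_1\le b\le u_2$, possibly equal. We have $u_1\ge1/2$, because $T(u_1)\le\psi(1/2)\le T(1/2)$. The three classes are
$$k_1=k(b/N),\qquad k_2=k(u_1),\qquad k_3=k(u_2).$$

### B. The three phases

Let $x$ be the current least lead, $y$ the largest value of $x$ so far, and $\tau$ the money left.

Phase 1 raises all leads together, until $y\ge m\tau$. At that moment one item may be lagging far behind. Phase 2 works on that item until $x\ge m\tau$. Phase 3 spends what remains.

> **Algorithm 1: Sym-Pool**
>
> 1. Set all $S_j\leftarrow0$, and $y\leftarrow0$, $\tau\leftarrow B-p_{\max}$, $i\leftarrow1$.
> 2. While $\tau>0$:
>    - Set $x\leftarrow\min_j|S_j|$ and $y\leftarrow\max(x,y)$.
>    - If $i=1$ and $y\ge m\tau$, set $i\leftarrow2$.
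>    - If $i=2$ and $x\ge m\tau$, set $i\leftarrow3$.
>    - Buy a class-$k_i$ prediction on an item of lead $x$. Update its score, and set $\tau\leftarrow\tau-p_{k_i}$.
> 3. Return $\hat\ell_j=\mathbf I(S_j>0)$ for all $j$.

### C. Performance guarantee

**Theorem III.1.** Consider any symmetric classes.

(a) Sym-Pool spends at most $B$. For every $\ell$ and every admissible crowd, $P(\hat\ell\ne\ell)\le O(B^5)\,e^{-BE_N}$.

(b) No algorithm has a better exponent: $\mathrm{err}(N,B)\ge\exp(-BE_N-O(\sqrt B))$.

(c) The least budget satisfies
$$\lim_{\alpha\downarrow0}\ \sup_{N\ge2}\left|\frac{E_N\,B^*(N,\alpha)}{\log(1/\alpha)}-1\right|=0.$$

**Theorem III.2.** Consider symmetric classes and $N\ge2$.

(a) The best exponent attainable with one class is $\psi(\frac1{N+1})\ge\frac N{N+1}E_N$. It equals $E_N$ if and only if $\psi(\frac1{N+1})=\hat\psi(\frac1{N+1})$. For fixed classes, this holds for all large $N$.

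(b) The classes used by Sym-Pool satisfy $c_{k_3}\le c_{k_1}\le c_{k_2}$.

(c) For every $N$ and any three distinct accuracies, there are prices for which no two of the three classes attain $E_N$.

The proofs are in Appendix C. We draw three conclusions.

- With a single class of accuracy $c$, the exponent per prediction per item is
$$-N\log\Big(c^{\frac N{N+1}}(1-c)^{\frac1{N+1}}+c^{\frac1{N+1}}(1-c)^{\frac N{N+1}}\Big).$$
This is the Rényi divergence of order $N/(N+1)$. It is the Chernoff information at $N=1$, and increases to $d(c,1-c)$. Pooling thus recovers the sequential rate, up to a relative loss $O(1/N)$.

- The best single class depends on $N$. When mixing helps, the requester should start with the middle class, call in the most accurate of the three for the lagging item, and finish with the least accurate.

- The proof of Lemma II.2 applies unchanged to computing the OR of the labels, so $E_N$ is also the optimal exponent for that task. For one class of unit price, [8] gives the strictly larger upper bound $d(c,1-c)/N$.

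## IV. A Single Class at Every Budget

With one symmetric class, neither asymptotics nor an accuracy bound is needed to find the best rule. Take unit price and an integer budget, and measure leads in votes. The rule *LeastLead* queries the first item of least lead. At the end it returns majority votes, breaking ties by fair coins.

**Theorem IV.1.** Suppose that each prediction is correct with probability exactly $c\in(1/2,1)$. After a uniform shuffle of the items, LeastLead minimizes $\max_{\ell,j}P(\hat\ell_j\ne\ell_j)$ over all algorithms with budget $B$, including those that know $c$. The minimum is
$$\frac1N\sum_{j=1}^N\mathbb E\left[\frac1{1+(c/(1-c))^{D_j}}\right],$$
where $D_j$ is the largest lead reached by the $j$th item when LeastLead is run with budget $B$ on $N+1$ items.

The quantity $1/(1+(c/(1-c))^D)$ is the error of voting until the margin is $D$. In this sense a hard budget costs exactly one extra item. The proof is in Appendix D, where the extra item appears as the time reversal of a lead falling back to zero.

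## V. Case Study

The numbers in this section are evaluations of the formulas above. Take one class with $c=0.8$. Table I gives the number of predictions per item, divided by $\log(1/\alpha)$, as $\alpha\downarrow0$.

**Table I: Predictions per item under a hard budget**

| Equal split | $N=2$ | $N=3$ | $N=5$ | $N=10$ | $N\to\infty$ |
|---|---|---|---|---|---|
| 4.48 | 2.54 | 2.03 | 1.67 | 1.42 | 1.20 |

Pooling ten items already cuts the budget by a factor of more than three. The DirectionTest of [1], which needs no accuracy bound but has unbounded cost, has the value $1/d(0.8,0.5)\approx5.19$.

Now give this class price $1$, and add a second class with accuracy $0.99$ and price $6.5$. The criterion of [1] selects class 1 for every $N$. Under a hard budget the choice changes.

- For $N=2$, class 2 is the better single class, since $\psi_2(1/3)\approx0.207$ and $\psi_1(1/3)\approx0.197$.

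- For $N=3$, neither class is optimal alone. Here $\psi(1/4)\approx0.1643$, while $\hat\psi(1/4)\ge\frac12(\psi_1(0.2)+\psi_2(0.3))\approx0.1650$.

By Theorem III.2(a), mixing symmetric classes gains at most a factor $1+1/N$. Most of the saving comes from pooling.

## VI. Concluding Remarks

We have determined, to first order, the least budget that guarantees a given accuracy with symmetric worker classes, and the number of classes needed to attain it. Two questions remain open. One is the exact exponent for asymmetric classes when $N$ is small and $\psi$ is not concave. The other is how much of the exponent survives when the accuracy bounds of several classes must be learned from the same budget.

## Appendix A: Asymmetric Confusion Matrices

Call an interval $[a,b]\subseteq[0,1]$ *wide* if $b\ge Na$ and $1-a\ge N(1-b)$. For a continuous function $\varphi$, put
$$R_N(\varphi)=\max_{[a,b]\text{ wide}}\ \min_{u\in[a,b]}\varphi(u).$$
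The interval $[\frac1{N+1},\frac N{N+1}]$ is wide, and every wide interval contains $[\frac1N,1-\frac1N]$. Hence
$$F_{N+1}\le R_N(\psi)\le F_N.\tag{3}$$

> **Algorithm 2: Asym-Pool**
>
> 1. Take $[a,b]$ attaining $R_N(\psi)$. Set $r=\sqrt B$ and all $S_j\leftarrow0$.
> 2. While at least $p_{\max}$ is unspent:
>    - Set $q_j=1/(1+e^{-S_j/r})$, and let $\pi$ be the probability vector with $\pi_j\propto q_j^b(1-q_j)^{1-a}$.
>    - Choose $j$ maximizing $\pi_j$, and put $u=(1-q_j)\pi_jb+q_j(1-\pi_j(1-a))$.
>    - Buy a class-$k(u)$ prediction on item $j$, and update $S_j$.
> 3. Return $\hat\ell_j=\mathbf I(S_j>0)$ for all $j$.

**Theorem A.1.** Consider arbitrary classes.

(a) For every $\ell$ and every admissible crowd, Asym-Pool has $P(\hat\ell\ne\ell)\le\exp(-BR_N(\psi)+O(\sqrt B))$.

(b) No algorithm has an exponent above $\min\{R_N(\hat\psi),\,(1+1/N)R_N(\psi)\}$.

(c) There is an $N_0$, depending only on the classes, such that $R_N(\psi)=R_N(\hat\psi)$ for all $N\ge N_0$. Uniformly over these $N$, $\ B^*(N,\alpha)\sim\log(1/\alpha)/R_N(\psi)$ as $\alpha\downarrow0$.

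(d) For every $N\ge3$ and every $n$, there is an instance in which Asym-Pool has a strictly larger exponent than any algorithm restricted to a set of $n$ classes.

Part (d) contrasts with the expected-cost problem, where two sources suffice [3]. The proof is in Appendix E.

## Appendix B: Proofs of the Lower Bounds

Fix an algorithm and the nominal crowd, and let $\varepsilon=\max_{\ell,j}P(\hat\ell_j\ne\ell_j)$. Let $\mathbb E_0$ denote expectation when all labels are $0$. The likelihood ratio of $\ell$ against the all-zero vector is $e^{\langle\ell,S\rangle}$.

### A. Proof of Lemma II.1

Fix $u\in[1/N,1-1/N]$. To bound the error on item $j$, draw $\ell_j$ by a fair coin, and draw the other labels independently from $\mathrm{Bernoulli}(u)$. The Bayes error gives
$$2\varepsilon\ge\mathbb E_0\Big[\min(1,e^{S_j})\prod_{i\ne j}(1-u+ue^{S_i})\Big].$$
Average over $j$ and apply the AM–GM inequality. This yields $2\varepsilon\ge\mathbb E_0\prod_jf(S_j)$, where
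$$f(x)=\min(1,e^x)^{1/N}(1-u+ue^x)^{1-1/N}.$$

For $v\in[0,1]$, Jensen's inequality gives $\log(1-u+ue^x)\ge vx-d(v,u)$. Take $v=Nu/(N-1)$ if $x\ge0$, and $v=(Nu-1)/(N-1)$ if $x<0$. In both cases
$$d(v,u)\le\frac{(v-u)^2}{u(1-u)}\le\frac1{N-1},$$
so $\log f(x)\ge ux-1/N$.

Since (1) is an equality here, $\exp(u\sum_jS_j+\psi(u)\cdot\text{money spent})$ is a submartingale. Hence $2\varepsilon\ge e^{-1-B\psi(u)}$. Optimizing over $u$ completes the proof. ∎

### B. Proof of Lemma II.2

We first record a standard smoothing estimate.

**Lemma B.1.** Let $Y,Y'$ be adapted processes with $|\Delta(Y-Y')|\le K$. Suppose that after every history, and for every $\theta\in[0,1]$,
$$\mathbb E\big[e^{(1-\theta)\Delta Y+\theta\Delta Y'}\mid\text{past}\big]\ge1.$$
Then, for stopping times $\sigma\le\sigma'\le\bar n$,
$$\mathbb E\big[e^{\min(Y_{\sigma'},Y'_{\sigma'})}\mid\mathcal F_\sigma\big]\ge e^{\min(Y_\sigma,Y'_\sigma)-K\sqrt{\bar n}}.$$

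**Proof:** Let $G=-r\log(e^{-Y/r}+e^{-Y'/r})$. It lies between $\min(Y,Y')-r\log2$ and $\min(Y,Y')$. Also $G=Y+g(Y'-Y)$, where $0\le g'\le1$ and $g''\ge-1/(4r)$. Hence
$$\Delta G\ge(1-\theta)\Delta Y+\theta\Delta Y'-K^2/(8r)$$
for a predictable $\theta\in[0,1]$. So $\exp(G_n+nK^2/(8r))$ is a submartingale. Take $r=K\sqrt{\bar n}$ and apply optional stopping. ∎

Put $T(u)=s-m(u-b)$, and let $\tau$ be the unspent budget. After the algorithm stops, discard the remainder in steps of size $p_{\min}$, with one final smaller step if needed. Then $\tau$ reaches $0$ within $O(B)$ steps. By equality in (1), and since $T\ge\psi\ge0$, the following are submartingales under $\mathbb E_0$:
$$\exp\Big(v\sum_jS_j-s\tau\Big)\quad(0\le v\le b/N),\qquad \exp\big(uS_j-T(u)\tau\big)\quad(0\le u\le1).$$

Let $\sigma$ be the first time at which $\max_jS_j+m\tau\le0$, or the final time if this never happens. Apply Lemma B.1 from time $0$ to $\sigma$, with $Y=-s\tau$ and $Y'=\frac bN\sum_jS_j-s\tau$. We get
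$$\mathbb E_0e^W\ge e^{-sB-O(\sqrt B)},\qquad W:=\min\Big(0,\frac bN\sum_jS_j(\sigma)\Big)-s\tau_\sigma.\tag{4}$$

Let $J$ maximize $S_j(\sigma)$. We claim that its final score satisfies
$$\mathbb E_0\big[\min(1,e^{S_J})\mid\mathcal F_\sigma\big]\ge e^{W-O(\sqrt B)}.\tag{5}$$

If the boundary is never crossed, then $S_J>0$ at the end, and the left side is $1\ge e^W$.

Otherwise $S_J(\sigma)=-m\tau_\sigma+O(1)$, because increments are bounded. Apply Lemma B.1 from $\sigma$ to the end, with $Y=-T(0)\tau$ and $Y'=S_J-T(1)\tau$. At time $\sigma$, both equal $bS_J(\sigma)-s\tau_\sigma+O(1)$. This is at least $W-O(1)$ by the choice of $J$, which proves (5).

Finally, compare the all-zero vector with the $j$th unit vector. This gives $2\varepsilon\ge\mathbb E_0\min(1,e^{S_j})$ for each $j$. Summing over $j$, we get $2N\varepsilon\ge\mathbb E_0\min(1,e^{S_J})$. The lemma follows from (4) and (5). ∎

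## Appendix C: Proofs for the Symmetric Case

We begin with two lemmas that hold for arbitrary classes.

**Lemma C.1.** We have $(N+1)F_{N+1}\ge NF_N$. Moreover, $\psi=\hat\psi$ near $0$ and near $1$.

**Proof:** Each $\psi_k$ is strictly concave and vanishes at the endpoints. So $\psi(u)/u$ and $\psi(1-u)/u$ are strictly decreasing. For $\frac1{N+1}\le u\le\frac1N$, this gives $\psi(u)\ge\frac N{N+1}\psi(\frac1N)$. The same holds near $1$, which proves the first claim.

By analyticity, one $\psi_k$ equals $\psi$ on some interval $[0,\delta]$. For small $u_0$, its tangent at $u_0$ has slope at least $\psi(\delta)/\delta$ and a nonnegative intercept. This tangent dominates $\psi$ on $[0,\delta]$ by concavity. It also dominates $\psi$ on $[\delta,1]$, where $\psi(u)\le u\psi(\delta)/\delta$. Hence $\hat\psi(u_0)=\psi(u_0)$. The argument near $1$ is the same. ∎

**Lemma C.2.** Suppose that for each $N\ge N_0$ we have $\log\mathrm{err}(N,B)=-BG_N+o(B)$, with $F_{N+1}\le G_N\le F_N$. Then $G_NB^*(N,\alpha)/\log(1/\alpha)\to1$ uniformly in $N\ge N_0$.

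**Proof:** Put $L=\log(1/\alpha)$. The claim holds for each fixed $N$.

The sequence $NF_N$ is nondecreasing and bounded by $\max_k\psi_k'(0)$. So it has a limit $\gamma>0$, and $NG_N\to\gamma$ as well. Given $\eta\in(0,1)$, choose $K\ge N_0$ such that $NF_N$ and $NG_N$ lie in $[(1-\eta)\gamma,\gamma]$ for all $N\ge K$. It remains to treat $N\ge2K$.

Lemma II.1 gives $B^*\ge(L-2)/F_N\ge(1-\eta)(L-2)/G_N$.

For the upper bound, split the items into groups with sizes in $[K,2K)$, and give each group its own budget. Only finitely many sizes occur. Hence, uniformly in $N$,
$$B^*\le\frac{(1+o(1))NL}{(1-\eta)\gamma}\le\frac{(1+o(1))L}{(1-\eta)G_N}.$$
Since $\eta$ is arbitrary, the lemma follows. ∎

### A. Proof of Theorem III.1

Write $s=E_N$. Part (b) is Lemma II.2, since $\psi$ increases on $[0,b/N]$ and $\psi\le T$. Part (c) follows from (a), (b) and Lemma C.2, since
$$F_{N+1}=\psi(\tfrac1{N+1})\le\psi(b/N)\le\psi(\tfrac1N)=F_N.$$

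We now prove (a). The budget is respected because $p_{\max}$ is held in reserve. We construct $O(B^5)$ nonnegative random variables of mean at most $1$, and show that one of them is at least $e^{sB-O(1)}$ whenever there is an error. Markov's inequality and a union bound then finish the proof.

*Step 1: the random variables.* Let $X_j=(2\ell_j-1)S_j$ be the score signed toward the truth. By (1) and symmetry, a class-$k$ query on item $j$ satisfies
$$\mathbb E[e^{-w\Delta X_j}\mid\text{past}]\le e^{-p_k\psi_k(w)}\qquad(0\le w\le1).$$

Let $V=\{b/N,u_1,u_2,u_2/N\}$. A *schedule* cuts the time range $[0,B/p_{\min}]$ at five integer times into six segments, possibly empty. It also assigns a weight in $V\cup(1-V)$ to each pair of a segment and an item. There are $O(B^5)$ schedules.

Suppose that step $n$ queries item $j(n)$ with class $\kappa(n)$. Given a schedule, let $w_n$ be the corresponding weight, and put
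$$Z=\exp\sum_n\big[p_{\kappa(n)}\psi_{\kappa(n)}(w_n)-w_n\Delta X_{j(n)}\big].$$
For a fixed schedule the weights are predictable, so $\mathbb EZ\le1$. The rest of the proof is pathwise.

*Step 2: one segment.* Put $A=\sum_j|X_j|$ and $D=\sum_jX_j^-$. Consider a segment on which only class $k$ is used, at total cost $\beta$, and fix $v\in V$.

The function $X\mapsto X^--v|X|$ has slopes $-v$ and $-(1-v)$. So for each item there is a $w\in\{v,1-v\}$ such that, over the whole segment,
$$-w\Delta X_j\ge\Delta(X_j^--v|X_j|).$$
Since $\psi_k(v)=\psi_k(1-v)$, these weights make the segment contribute to $\log Z$ at least
$$\beta\psi_k(v)+\Delta D-v\,\Delta A.\tag{6}$$

*Step 3: the shape of a run.* At all times, every lead is at most $y+\Lambda$. This is because a lead changes only when it is the least one.

Also, at most one lead is below $y$. Indeed, if one is, it is the unique least lead and is queried next. If none is, only one lead changes in the next step. Whenever $y$ increases, no lead is below it. Consequently
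$$A=x+(N-1)y+O(1).\tag{7}$$

Let $n_6$ be the final time. Define the cut times as follows:

- $n_2$ is the first time with $y\ge m\tau$;
- $n_1$ is the last time up to $n_2$ with $x=y$;
- $n_3$ is the first time from $n_2$ on with $x\ge m\tau$;
- $n_4$ and $n_5$ are the first and last times from $n_3$ on with $x=y$, both being $n_6$ if there is no such time.

The times $n_2$ and $n_3$ exist because $\tau\le0$ at the end. Write $x_i,y_i,\tau_i,D_i$ for the values at time $n_i$. Increments are bounded, and $y$ increases only at times when $x=y$. Hence
$$x_1=y_2=m\tau_2+O(1),\qquad x_3=m\tau_3+O(1).\tag{8}$$
If $n_3=n_2$, the second identity follows from $m\tau_2\le x_2\le y_2$.

Segments 1 and 5 are empty or have $x=y$ at both ends. On them, (7) gives $\Delta A=N\Delta x+O(1)$.

On segments 2 and 6, $y$ is constant. On segments 3 and 4, it can change only in the last step; for segment 3, note that $x<m\tau\le y_2$ before that step. On these four segments, (7) gives $\Delta A=\Delta x+O(1)$.

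*Step 4: summing.* Apply (6) with the following choices.

| Segment | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Class $k$ | $k_1$ | $k_1$ | $k_2$ | $k_3$ | $k_3$ | $k_3$ |
| $v$ | $b/N$ | $u_1$ | $u_1$ | $u_2$ | $u_2/N$ | $u_2$ |
| Lower bound on $\psi_k(v)$ | $s$ | $s$ | $T(u_1)$ | $T(u_2)$ | $T(u_2)$ | $T(u_2)$ |

Two entries need justification. For segment 2, we have $\psi(u_1)\ge s=\psi(b/N)$. So $u_1\in[b/N,1-b/N]$, and on this interval $\psi_{k_1}\ge s$. For segment 5, we have $u_2\ge N/(N+1)$. So $u_2/N\in[1-u_2,u_2]$, and on this interval $\psi_{k_3}\ge T(u_2)$.

Adding the six contributions, we obtain
$$\begin{aligned}\log Z\ge{}&D_6+s(B-\tau_2)+T(u_1)(\tau_2-\tau_3)+T(u_2)\tau_3\\&-bx_1-u_1(x_3-x_1)-u_2(x_6-x_3)-O(1).\end{aligned}$$
Now substitute (8). Since $T(u)+mu=s+mb$ for every $u$, the coefficients of $\tau_2$ and $\tau_3$ both vanish. Therefore
$$\log Z\ge sB+D_6-u_2x_6-O(1).$$
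A mislabelled item $j$ has $X_j\le0$ at the end, so $D_6\ge|X_j|\ge x_6$. Thus every erroneous run has a schedule with $\log Z\ge sB-O(1)$. ∎

### B. Proof of Theorem III.2

(a) With class $k$ alone, the envelope is concave and $b=N/(N+1)$. So its exponent is $\psi_k(\frac1{N+1})$.

With all classes, $E_N=\psi(b/N)$. This equals $\psi(\frac1{N+1})$ exactly when $b=N/(N+1)$. By symmetry, that happens exactly when $\psi$ and $\hat\psi$ agree at $\frac1{N+1}$. The remaining claims follow from Lemma C.1.

(b) Put $h_k=\frac12\log\frac{c_k}{1-c_k}$. Then $p_k\psi_k'(u)=2h_k\tanh(h_k(1-2u))$. The derivative
$$\partial_t\log\tanh(ht)=2h/\sinh(2ht)$$
is strictly decreasing in $h$. So if $c_k>c_l$, the ratio $\psi_k'/\psi_l'$ is strictly increasing on $(0,1/2)$.

The ratio $\psi_k(u)/\psi_l(u)$ is the average of $\psi_k'/\psi_l'$ over $(0,u)$ with weight $\psi_l'$. It therefore has a positive derivative on $(0,1/2)$. Hence $c_{k(u)}$ is nondecreasing on $(0,1/2]$ and nonincreasing on $[1/2,1)$.

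We have $1/2\le u_1\le1-b/N\le b\le u_2$, so it remains to check that $u_2<1$. If $T(1)=0$, then $T(u)=m(1-u)$. Since $\psi(u)/(1-u)$ is strictly increasing, $\psi$ would exceed $T$ on $(u_1,1)$, which is impossible. So $T(1)>0$ and $u_2<1$.

(c) Let $c_1>c_2>c_3$. For $z\in[\frac1{N+1},\frac1N]$, choose the prices so that $\psi_1(z)=\psi_2(z)=\psi_3(z)=1$. By the proof of (b), only class 1 attains $\psi$ on $(z,1-z)$. Only class 3 attains it on $(0,z)\cup(1-z,1)$.

At $z=\frac1{N+1}$, the point $Nz=1-z$ is a convex corner of $\psi$, so $\hat\psi(Nz)>1$. At $z=\frac1N$, we have $\hat\psi(Nz)=0$. By continuity, some interior $z$ has $\hat\psi(Nz)=1$. Fix this $z$. Then $b=Nz>1-z$ and $E_N=1$. The pair $\{1,3\}$ has the same envelope, so it also has exponent $1$.

Consider the points where $T$ touches $\psi$. Those with $u\le b$ have $\psi(u)\ge1$, so $u\le1-z<b$. Then $\psi(u)=T(u)>1$, which places them in $(z,1-z)$. Those with $u\ge b$ lie in $(1-z,1)$.

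Removing class 1 or class 3 therefore removes all contact points on one side of $b$. The concave hull at $b$ then drops below $1$. By (2), the pairs $\{1,2\}$ and $\{2,3\}$ have exponents below $1$.

Now lower $p_2$ slightly. Those two exponents stay below $1$ by continuity, and that of $\{1,3\}$ stays equal to $1$. With all three classes, both $\psi(u/N)$ and $\hat\psi(u)$ exceed $1$ for $u$ just below $Nz$. Hence $E_N>1$. ∎

## Appendix D: Proof of Theorem IV.1

Give the labels a uniform prior, and put $h=\frac12\log\frac c{1-c}$. An item with lead $x$ has posterior error
$$\varepsilon_x=\frac{1-\tanh hx}2=\frac1{1+(c/(1-c))^x}.$$
When queried, its lead moves according to the kernel
$$K(0,1)=1,\qquad K(x,x\pm1)=\frac{\cosh(h(x\pm1))}{2\cosh h\,\cosh(hx)}\quad(x\ge1).$$
The mean of $\tanh hx$ is unchanged by a query at $x\ge1$. A query at $x=0$ raises it by $\tanh h$. With optimal final decisions, the average error is therefore
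$$\frac12-\frac{\tanh h}{2N}\,\mathbb E[\text{number of queries made at lead }0].\tag{9}$$

*Optimality.* We show, by induction on the number of remaining queries, that querying a least lead maximizes this count from every state. With one query left, this is clear.

Otherwise, let $j$ have the least lead and let $i$ have a strictly larger one. After a query to $i$, item $j$ still has a least lead. By induction it is optimal to query $j$ next. Swapping these two queries changes neither the count nor the law of the resulting state. So starting with $j$ is at least as good. Items with equal leads are interchangeable.

Thus LeastLead is Bayes optimal. After the shuffle, its error does not depend on $\ell$ or $j$, so it is also minimax.

*The formula.* LeastLead proceeds in turns. In turn $(t,j)$, item $j$ is queried until its lead, initially $t-1$, reaches $t$. Let $H_t$ be the number of queries a fresh item needs to reach lead $t$. The start time of turn $(t,j)$ is a sum of independent variables: $j-1$ copies of $H_t$ and $N-j+1$ copies of $H_{t-1}$.

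The kernel $K$ is reversible for the measure $\mu(0)=1$, $\mu(x)=2\cosh^2(hx)$ for $x\ge1$. Reverse the paths from $t-1$ to $0$ that avoid $t$. This shows that the turn is still running and at lead $0$ after $n$ of its steps with probability
$$\frac{P(H_t=n+1)}{\mu(t-1)K(t-1,t)}=\frac{\cosh h\;P(H_t=n+1)}{\cosh(h(t-1))\cosh(ht)}=\frac{2(\varepsilon_{t-1}-\varepsilon_t)}{\tanh h}\,P(H_t=n+1).$$

Let $Z_{t,j}$ be the start time plus an independent copy of $H_t$. Then (9) equals
$$\frac12-\frac1N\sum_{j=1}^N\sum_{t\ge1}(\varepsilon_{t-1}-\varepsilon_t)\,P(Z_{t,j}\le B).$$
But $Z_{t,j}$ has the law of the end time of turn $(t,j)$ in a run on $N+1$ items. So $P(Z_{t,j}\le B)=P(D_j\ge t)$, and the sum over $t$ telescopes to $\frac12-\mathbb E\varepsilon_{D_j}$. ∎

## Appendix E: Proofs for the Asymmetric Case

We prove the four parts of Theorem A.1 in order.

(a) Consider the potential
$$\Phi(S)=r\sum_j\log(1+e^{S_j/r})+r\log\sum_jq_j^b(1-q_j)^{1-a}.$$
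For the chosen item, $\partial_j\Phi$ is the number $u$ in Algorithm 2. It is a convex combination of $\pi_jb$ and $1-\pi_j(1-a)$. Since $\pi_j\ge1/N$ and $[a,b]$ is wide, both lie in $[a,b]$. Hence $\psi(u)\ge R_N(\psi)$.

A second differentiation gives
$$r\,\partial_j^2\Phi=q_j(1-q_j)\big(1-\pi_j(1-a+b)\big)+\pi_j(1-\pi_j)\big(b(1-q_j)-(1-a)q_j\big)^2\le\tfrac12.$$
By Taylor's theorem and (1), the process
$$\exp\Big(\Phi(S)-\langle\ell,S\rangle+R_N(\psi)\cdot\text{money spent}-\frac{n\Lambda^2}{4r}\Big)$$
is a supermartingale in the step number $n$. It starts at $e^{O(r)}$.

For each $j$, keeping only the $j$th term of the second sum in $\Phi$ gives
$$\Phi(S)\ge\sum_{i\ne j}S_i^++r\log\big(q_j^b(1-q_j)^{-a}\big)\ge\sum_{i\ne j}S_i^++r\log q_j.$$
Also $r\log q_j\ge\min(0,S_j)-r\log2$. If item $j$ is mislabelled, then $\ell_jS_j=\min(0,S_j)$, and so $\Phi(S)-\langle\ell,S\rangle\ge-r\log2$.

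The algorithm spends at least $B-p_{\max}$ in $O(B)$ steps, and $r=\sqrt B$. Markov's inequality now proves (a).

(b) Lemma II.1 bounds the exponent by $F_N$. By Lemma C.1 and (3), $F_N\le(1+1/N)R_N(\psi)$.

For the other bound, note that $\hat\psi(u)-\hat\psi(u/N)$ is positive at the smallest maximizer of $\hat\psi$ and negative at $1$. So there is a $b_0\in(0,1)$ with $\hat\psi(b_0/N)=\hat\psi(b_0)=:s_0$. By concavity, $\hat\psi\le s_0$ on $[0,b_0/N]$, and a supporting line at $b_0$ has nonpositive slope. Lemma II.2 then bounds the exponent by $s_0$.

Exchanging the two labels gives a second bound $s_1$, where $\hat\psi(1-b_1/N)=\hat\psi(1-b_1)=s_1$.

The interval $\{\hat\psi\ge\min(s_0,s_1)\}$ contains both $[b_0/N,b_0]$ and $[1-b_1,1-b_1/N]$. It is therefore wide, and $\min(s_0,s_1)\le R_N(\hat\psi)$.

(c) By Lemma C.1, $\psi=\hat\psi$ outside some interval $[\delta,1-\delta]$. On that interval $\psi\ge\eta$ for some $\eta>0$. Hence $\psi\ge\min(\hat\psi,\eta)$ everywhere.

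Every wide interval contains $1/N$, so $R_N(\hat\psi)\le\hat\psi(1/N)<\eta$ for large $N$. For such $N$, it follows that $R_N(\psi)=R_N(\hat\psi)$. Parts (a) and (b), together with (3) and Lemma C.2, give the statement about $B^*$.

(d) Consider classes with $(c(0),c(1))=(1-\epsilon,2/3)$ for $0<\epsilon\le1/3$, together with their mirror images. The maximizer of $\psi_k$ is continuous in $\epsilon$, and equals $1/2$ at $\epsilon=1/3$. It tends to $1$ as $\epsilon\downarrow0$, because $p_k\psi_k(u)\to u\log3$ for each $u<1$.

So there is a compact family of these classes whose maximizers cover $[\frac1{N+1},\frac N{N+1}]$. Price each class so that $\max_u\psi_k(u)=1$. By compactness, there is a $\rho>0$ with $\psi_k''\le-2\rho$ on $[0,1]$ throughout the family.

For $N\ge3$, the interval $[\frac1N,1-\frac1N]$ has length at least $1/3$. Given any $n$ classes, it contains a point at distance at least $1/(6n)$ from all their maximizers. By Lemma II.1, their exponent is at most $1-\rho/(36n^2)$.

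On the other hand, the open sets $\{\psi_k>1-\rho/(72n^2)\}$ cover $[\frac1{N+1},\frac N{N+1}]$. Take a finite subcover as the instance. By (3) and part (a), Asym-Pool has exponent at least $1-\rho/(72n^2)$ on it. ∎
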